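\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\renewcommand{\phi}{\varphi}

\title[Gaussian Zeros And Perturbed Unitary Matrices]{Gaussian Zeros And Two Models Of Perturbed\\ Unitary Matrices: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multiply an $N\times N$ random unitary matrix by the matrix that scales one independently chosen direction by $aN^{-1/2}$. We give a short proof that the eigenvalues in the unit disk converge to the zeros of a Gaussian power series with a fixed constant term, in two cases: a Haar matrix (Forrester and Ipsen), and a Haar-conjugated diagonal matrix with i.i.d.\ entries (Fares). In the second case we ask only that the moments of an entry be uniformly $o(N^{-1/2})$, where the original theorem asks that they be smaller than every power of $N$. For $a\neq0$ we also recover, in both cases, the absence of a strongly separated outlier.
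\end{abstract}
\maketitle

\section*{Introduction}

Gaussian power series describe the limiting spectra of several non-normal random matrices. The basic example is the series with i.i.d.\ coefficients. Peres and Vir\'ag \cite{PV} showed that its zeros form a determinantal process, and Krishnapur \cite{Kri} obtained the series as a limit from truncated Haar unitary matrices.

Fyodorov \cite{Fyo} introduced a model in which one column of a Haar matrix is multiplied by a factor $t$, instead of being removed. Forrester and Ipsen \cite{FI} proved that for $t=aN^{-1/2}$ the eigenvalues converge to the zeros of the same series with its constant term frozen at $a$; see \cite{FKP} for the statistics of these zeros. Dubach and Reker \cite{DR} treated $t$ as a time and identified $N^{-1/2}$ as the scale on which an outlier separates from the rest of the spectrum.

Fares \cite{Far} gave another proof of the Forrester--Ipsen theorem and established its analogue for unitarily invariant matrices with independent eigenvalues. In the Haar case he takes the Gaussian limit of the coefficients from \cite[Lemma 10]{Kri}. For independent eigenvalues he proves it by a long computation of mixed moments with Weingarten calculus. More recently, Li, Liu and Najnudel \cite[Theorem 3]{LLN} extended the Haar case to the circular $\beta$-ensembles. Their argument uses CMV matrices, the independence of the Verblunsky coefficients and the convergence of the reversed orthogonal polynomials. It does not address the model with independent eigenvalues.

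The purpose of this note is to prove both limit theorems of \cite{Far} by one elementary argument. We take the direction of the perturbation to be a Gaussian vector. Its length can be cleared from the eigenvalue equation without moving the zeros. The coefficients of that equation then become sums with independent exponential weights, and their joint characteristic function is an explicit product. For each model, the limit of this product is given by a second-order Taylor expansion.

\subsection*{Definitions and main results.}
Let $\D$ be the open unit disk, $\T$ the unit circle, and $H(\D)$ the space of analytic functions on $\D$ with the topology of locally uniform convergence. For a nonzero $f\in H(\D)$, let $\mu_f$ be the counting measure of its zeros. For a matrix $G$, let $\mu_G$ be the counting measure of its eigenvalues in $\D$. Both take multiplicities into account. For random measures on $\D$, the vague convergence $\mu_N\xrightarrow{v}\mu$ means that $\int\psi\,d\mu_N$ converges in law to $\int\psi\,d\mu$ for every continuous $\psi$ with compact support in $\D$. Eigenvalues outside $\D$ play no part in it. All limits are taken as $N\to\infty$.

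Let $c_1,c_2,\ldots$ be independent standard complex Gaussian variables, with density $\pi^{-1}\re^{-|z|^2}$. For a fixed $a\in\C$, set
\[
\phi_a(z):=a-\sum_{k\geq1}c_kz^k,\qquad A:=I_N-(1-aN^{-1/2})vv^*.
\]
Here $v\in\C^N$ is a unit vector. It may be deterministic or have any law, provided that it is independent of the unitary matrix being perturbed.

\begin{theorem}\label{thm:haar}
If $U$ is an $N\times N$ Haar unitary matrix, then $\mu_{UA}\xrightarrow{v}\mu_{\phi_a}$.
\end{theorem}

\begin{theorem}\label{thm:iid}
Let $M=VDV^*$, where $V$ is an $N\times N$ Haar unitary matrix independent of $D=\diag(Z_1,\ldots,Z_N)$. Assume that the $Z_j$ are i.i.d.\ on $\T$, with a law that may depend on $N$, and that
\begin{equation}\label{eq:hyp}
\varepsilon_N:=\sup_{k\geq1}\big|\E[Z_1^k]\big|=o(N^{-1/2}).
\end{equation}
Then $\mu_{MA}\xrightarrow{v}\mu_{\phi_{a/\sqrt2}}$.
\end{theorem}

Theorem \ref{thm:haar} contains Theorems 1 and 2 of \cite{Far}, and Theorem \ref{thm:iid} contains Theorem 3 there. That theorem assumes $\varepsilon_N=o(N^{-b})$ for every $b$, a simple spectrum and $a\neq0$; we need only \eqref{eq:hyp}. In Theorem \ref{thm:outlier} we deduce that for $a\neq0$ neither model has a strongly separated outlier, which is the remaining result of \cite{Far}.

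The ingredients of the proof have earlier sources. Passing from the coefficients of a power series to its zeros is the strategy of \cite{Kri,FI,Far}. The determinant identity \eqref{eq:det} is that of \cite[Lemma 2]{DR}, and second moments like \eqref{eq:second} are computed in \cite{DR,Far}. Writing spectral weights as normalized gamma variables is classical, and Duy \cite{Duy} and Nagel \cite{Nag} use the Dirichlet law of these weights to prove central limit theorems for spectral measures on the real line. The closest precedent is Nagel's proof of \cite[Theorem 2.1]{Nag}, which expands the real counterpart of our product \eqref{eq:product}. Entries of general unitarily invariant matrices are treated by Weingarten calculus in \cite{BCR}. Our contribution is to apply the gamma representation to the eigenvalue equation itself, where the weights need to be neither normalized nor centered.

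None of these results is assumed below. Apart from textbook probability and complex analysis, the only input is Weyl's formula for the eigenvalue density of a Haar matrix.

\subsection*{Plan of the paper.}
Section \ref{sec:series} recalls how convergence of coefficients gives convergence of zeros. Section \ref{sec:haar} contains the reduction to exponential weights and the proof of Theorem \ref{thm:haar}. Theorem \ref{thm:iid} is proved in Section \ref{sec:iid}, and the outlier is discussed in Section \ref{sec:outlier}.

\section{Convergence Of Random Power Series}\label{sec:series}

The following fact is standard; compare \cite{Shi} and \cite[Lemma 3.2]{BCG}. The form we need has a direct proof.

\begin{proposition}\label{prop:series}
Let $f_N(z)=\sum_{k\geq0}P_{N,k}z^k$ be almost surely nonzero random elements of $H(\D)$ with $\sup_{N,k}\E|P_{N,k}|^2<\infty$. Suppose that the finite-dimensional laws of $(P_{N,k})_{k\geq0}$ converge to those of an almost surely nonzero sequence $(P_k)_{k\geq0}$. Then $f(z)=\sum_{k\geq0}P_kz^k$ belongs to $H(\D)$ almost surely, $f_N\to f$ in law, and $\mu_{f_N}\xrightarrow{v}\mu_f$.
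\end{proposition}

\begin{proof}
By Skorokhod's representation theorem in $\C^{\mathbb N}$, we may assume that $P_{N,k}\to P_k$ almost surely for every $k$. Fatou's lemma extends the $L^2$ bound to the $P_k$, so $\sum_k|P_k|r^k<\infty$ almost surely for $r<1$. The numbers $\E|P_{N,k}-P_k|$ are uniformly bounded, and for each $k$ they tend to $0$ by uniform integrability. Hence, for $r<1$,
\[
\E\sup_{|z|\leq r}|f_N(z)-f(z)|\leq\sum_{k\geq0}r^k\,\E|P_{N,k}-P_k|\longrightarrow0,
\]
and $f_N\to f$ in law. If $g_n\to g\neq0$ in $H(\D)$, Hurwitz's theorem says that a zero of $g$ of multiplicity $m$ attracts exactly $m$ zeros of $g_n$, while the other zeros of $g_n$ leave every compact subset of $\D$. Thus $g\mapsto\int\psi\,d\mu_g$ is continuous on $H(\D)\setminus\{0\}$ for every test function $\psi$, and the continuous mapping theorem gives the last assertion.
\end{proof}

\section{Exponential Weights And The Haar Model}\label{sec:haar}

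The first two lemmas apply to any random unitary matrix $M$ that is \emph{unitarily invariant}, meaning that $WMW^*$ has the law of $M$ for every fixed unitary $W$. Both of our models have this property.

Take $N>|a|^2$ and write $t=aN^{-1/2}$. Let $Z_1,\ldots,Z_N$ be the eigenvalues of $M$, and let $E_1,\ldots,E_N$ be i.i.d.\ exponential variables of mean one, independent of the $Z_j$. Define
\begin{equation}\label{eq:fN}
f_N(z):=a_N-\sum_{k\geq1}X_{N,k}z^k,\qquad
a_N:=\frac{a}{1-t}\cdot\frac1N\sum_{j=1}^NE_j,\qquad
X_{N,k}:=\frac1{\sqrt N}\sum_{j=1}^NE_jZ_j^{-k}.
\end{equation}
The law of $f_N$ does not depend on the order in which the eigenvalues are listed.

\begin{lemma}\label{lem:weights}
The function $f_N$ is almost surely a nonzero element of $H(\D)$, and $\mu_{MA}$ has the same law as $\mu_{f_N}$.
\end{lemma}

\begin{proof}
Conjugating $MA$ by a fixed unitary $W$ replaces $(M,v)$ by $(WMW^*,Wv)$. By invariance and independence, the law of the spectrum is therefore the same for every choice of $v$. We choose $v=g/\|g\|$, where $g$ is a standard complex Gaussian vector independent of $M$.

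For $z\in\D$ the matrix $M-z$ is invertible, and $(M-z)^{-1}M=\sum_{k\geq0}z^kM^{-k}$. Since $MA-z=(M-z)-(1-t)Mvv^*$, the identity $\det(I-xy^*)=1-y^*x$ gives
\begin{equation}\label{eq:det}
\frac{\det(MA-z)}{\det(M-z)}=1-(1-t)\,v^*(M-z)^{-1}Mv=t-\frac{1-t}{\|g\|^2}\sum_{k\geq1}(g^*M^{-k}g)\,z^k.
\end{equation}
The left side is a nonzero element of $H(\D)$ whose zero measure is $\mu_{MA}$. Given $M$, the coordinates of $g$ in an orthonormal eigenbasis of $M$ are i.i.d.\ standard complex Gaussians. Their squared moduli $E_j$ are thus i.i.d.\ exponentials of mean one, and
\[
\|g\|^2=\sum_jE_j,\qquad g^*M^{-k}g=\sum_jE_jZ_j^{-k}.
\]
Multiplying \eqref{eq:det} by the nonzero number $\|g\|^2/\big((1-t)\sqrt N\big)$ yields $f_N$.
\end{proof}

Let $\mathcal T$ be the space of real trigonometric polynomials on $\T$ with no constant term. For $h\in\mathcal T$, put
\begin{equation}\label{eq:product}
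\sigma_h^2:=\frac1{2\pi}\int_0^{2\pi}h(\re^{\ri\theta})^2\,d\theta,\qquad
\Pi_N(h):=\prod_{j=1}^N\Big(1-\frac{\ri\,h(Z_j)}{\sqrt N}\Big)^{-1}.
\end{equation}
Note that $h^2-\sigma_h^2$ also belongs to $\mathcal T$, and that $|\Pi_N(h)|\leq1$.

\begin{lemma}\label{lem:criterion}
Suppose that there are constants $C,s>0$ such that
\begin{enumerate}
\item[(i)] $\E|\tr M^k|^2\leq CN$ for all $N$ and all $k\geq1$;
\item[(ii)] $\E\,\Pi_N(h)\to\re^{-s^2\sigma_h^2/2}$ for every $h\in\mathcal T$.
\end{enumerate}
Then $f_N/s\to\phi_{a/s}$ in law in $H(\D)$, and $\mu_{MA}\xrightarrow{v}\mu_{\phi_{a/s}}$.
\end{lemma}

\begin{proof}
Since $\E[E_jE_l]=1+\delta_{jl}$, the constant term $a_N$ tends to $a$ in $L^2$, and
\begin{equation}\label{eq:second}
\E|X_{N,k}|^2=1+\frac1N\,\E|\tr M^k|^2\leq1+C.
\end{equation}
Given $u_1,\ldots,u_m\in\C$, take $h(\zeta)=\Real\sum_{k=1}^mu_k\zeta^{-k}$, so that $\sigma_h^2=\frac12\sum_k|u_k|^2$ and
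\[
\Real\sum_{k=1}^mu_kX_{N,k}=\frac1{\sqrt N}\sum_{j=1}^NE_j\,h(Z_j).
\]
Integrating out the $E_j$ by means of $\E\,\re^{\ri xE_j}=(1-\ri x)^{-1}$, we get
\[
\E\exp\Big(\ri\Real\sum_{k=1}^mu_kX_{N,k}\Big)=\E\,\Pi_N(h)\longrightarrow\exp\Big(-\frac{s^2}4\sum_{k=1}^m|u_k|^2\Big).
\]
The limit is the characteristic function of $(sc_1,\ldots,sc_m)$. By L\'evy's continuity theorem and Slutsky's lemma, $(a_N,X_{N,1},\ldots,X_{N,m})$ converges in law to $(a,sc_1,\ldots,sc_m)$. Proposition \ref{prop:series} now applies to $f_N/s$, and Lemma \ref{lem:weights} transfers its conclusion to $\mu_{MA}$.
\end{proof}

For a Haar matrix we use one classical identity (see \cite{DE}), whose proof we recall.

\begin{lemma}\label{lem:trace}
If $U$ is an $N\times N$ Haar unitary matrix, then $\E|\tr U^k|^2=\min(k,N)$ for $k\geq1$.
\end{lemma}

\begin{proof}
Weyl's formula \cite[Chapter 3]{Mec} states that the eigenvalues have density $|\Delta|^2/N!$ with respect to the uniform probability measure on $\T^N$, where $\Delta=\det(\zeta_j^{\,l})_{1\leq j\leq N,\,0\leq l<N}$. Expanding the determinant shows that $(\sum_j\zeta_j^k)\Delta=\sum_{l=0}^{N-1}\Delta_l$, where $\Delta_l$ is obtained from $\Delta$ by raising the exponent $l$ to $l+k$. If $l+k<N$, two columns coincide and $\Delta_l=0$. The other $\min(k,N)$ determinants have distinct sets of exponents. They are therefore orthogonal in $L^2(\T^N)$, and each has squared norm $N!$.
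\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:haar}]
We apply Lemma \ref{lem:criterion} to $M=U$ with $s=1$. Condition (i) follows from Lemma \ref{lem:trace}. For (ii), fix $h\in\mathcal T$. As $h$ is bounded and $-\log(1-\ri x)=\ri x-x^2/2+O(|x|^3)$,
\[
\Pi_N(h)=\exp\Big(-\frac{\sigma_h^2}2+\frac{\ri}{\sqrt N}\sum_jh(Z_j)-\frac1{2N}\sum_j\big(h(Z_j)^2-\sigma_h^2\big)+O(N^{-1/2})\Big).
\]
Each of the two sums over $j$ is a fixed finite linear combination of the traces $\tr U^k$, $k\geq1$, and their conjugates. By Lemma \ref{lem:trace}, both are bounded in $L^2$. So $\Pi_N(h)\to\re^{-\sigma_h^2/2}$ in probability, and (ii) follows because $|\Pi_N(h)|\leq1$.
\end{proof}

\section{The Model With Independent Eigenvalues}\label{sec:iid}

Here the expectation of the product \eqref{eq:product} factorizes.

\begin{proof}[Proof of Theorem \ref{thm:iid}]
We apply Lemma \ref{lem:criterion} with $s=\sqrt2$. By independence,
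\[
\E|\tr M^k|^2=N+N(N-1)\big|\E[Z_1^k]\big|^2\leq N(1+N\varepsilon_N^2),
\]
so \eqref{eq:hyp} gives (i). Fix $h\in\mathcal T$. Since $h$ and $h^2-\sigma_h^2$ have no constant term, \eqref{eq:hyp} also gives
\[
\E\,h(Z_1)=o(N^{-1/2}),\qquad\E\,h(Z_1)^2=\sigma_h^2+o(1).
\]
Using $(1-\ri x)^{-1}=1+\ri x-x^2+O(|x|^3)$, we find
\[
\E\,\Pi_N(h)=\bigg(\E\Big[\Big(1-\frac{\ri\,h(Z_1)}{\sqrt N}\Big)^{-1}\Big]\bigg)^N=\Big(1-\frac{\sigma_h^2}N+o(N^{-1})\Big)^N\longrightarrow\re^{-\sigma_h^2}.
\]
This is (ii).
\end{proof}

\begin{rmk}
The factor $\sqrt2$ can be read from \eqref{eq:second}. The weights contribute $1$ to the second moment of each coefficient, and the eigenvalues contribute $N^{-1}\E|\tr M^k|^2$. The latter tends to $0$ for a Haar matrix and to $1$ in the model of Theorem \ref{thm:iid}.
\end{rmk}

\section{The Outlier At The Critical Time}\label{sec:outlier}

Let $G_N$ be the matrix $UA$ of Theorem \ref{thm:haar} or the matrix $MA$ of Theorem \ref{thm:iid}. In the dynamics of \cite{DR}, this is the state at time $t=aN^{-1/2}$. Write $n_N(r)$ for the number of its eigenvalues of modulus less than $r$.

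Following \cite{DR}, we say that $G_N$ has a \emph{strongly separated outlier} if there are $\alpha_1<\alpha_2$ and $d_1,d_2\in(0,1)$ with the following property. Set $r_i=d_iN^{\alpha_i}/(1+N^{\alpha_i})$ for $i=1,2$. Then, with probability tending to one, $n_N(r_1)=1$ and $N-1$ eigenvalues lie in $\{r_2\leq|z|<1\}$.

Such an outlier was ruled out at this time in \cite{DR} for Haar matrices, and in \cite[Section 4]{Far} for independent eigenvalues under the hypotheses of that paper. Like Fares, we compare the limit with a polynomial by Rouch\'e's theorem. One family of polynomials handles every number of eigenvalues.

\begin{theorem}\label{thm:outlier}
Let $a\neq0$. In the setting of Theorem \ref{thm:haar} or Theorem \ref{thm:iid}, for every $q\in(0,1)$ and every integer $m\geq0$,
\[
\liminf_{N\to\infty}\PP\big(n_N(q)=m\big)>0.
\]
Consequently, no deterministic radii $\rho_N\in(0,1)$ satisfy $\PP(n_N(\rho_N)=1)\to1$. In particular, $G_N$ has no strongly separated outlier.
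\end{theorem}

\begin{proof}
Let $s\in\{1,\sqrt2\}$ be the constant of the model, and put $b=a/s$. The polynomial
\[
p(z)=b\,(1-2z/q)^m=b-\sum_{k\geq1}p_kz^k
\]
has $m$ zeros in $\{|z|<q\}$, and $|p|\geq|b|$ on $\{|z|=q\}$. By Rouch\'e's theorem, every function in the open set
\[
O=\Big\{f\in H(\D):\ \max_{|z|=q}|f(z)-p(z)|<|b|\Big\}
\]
has exactly $m$ zeros in $\{|z|<q\}$. For a sufficiently large $K\geq m$, the events
\[
\sum_{k=1}^K|c_k-p_k|\,q^k<\frac{|b|}2\qquad\text{and}\qquad\sum_{k>K}|c_k|\,q^k<\frac{|b|}2
\]
both have positive probability: the first because the Gaussian density is positive, the second by Markov's inequality. They are independent, and together they imply $\phi_b\in O$. Lemmas \ref{lem:weights} and \ref{lem:criterion} and the portmanteau theorem therefore give
\[
\liminf_{N\to\infty}\PP\big(n_N(q)=m\big)\geq\liminf_{N\to\infty}\PP(f_N/s\in O)\geq\PP(\phi_b\in O)>0.
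\]
Finally, $n_N(1/2)=0$ excludes $n_N(\rho)=1$ when $\rho\leq1/2$, and $n_N(1/2)=2$ excludes it when $\rho>1/2$. Hence $\PP(n_N(\rho)=1)$ stays bounded away from $1$ for large $N$, uniformly in $\rho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCR} F. Benaych-Georges, G. C\'ebron and J. Rochet, \emph{Fluctuation of matrix entries and application to outliers of elliptic matrices}, Canad. J. Math. \textbf{70} (2018), 3--25.

\bibitem{BCG} C. Bordenave, D. Chafa\"{\i} and D. Garc\'{\i}a-Zelada, \emph{Convergence of the spectral radius of a random matrix through its characteristic polynomial}, Probab. Theory Related Fields \textbf{182} (2022), 1163--1181.

\bibitem{DE} P. Diaconis and S. N. Evans, \emph{Linear functionals of eigenvalues of random matrices}, Trans. Amer. Math. Soc. \textbf{353} (2001), 2615--2633.

\bibitem{DR} G. Dubach and J. Reker, \emph{Dynamics of a rank-one multiplicative perturbation of a unitary matrix}, Random Matrices Theory Appl. \textbf{13} (2024), 2450007.

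\bibitem{Duy} T. K. Duy, \emph{On spectral measures of random Jacobi matrices}, arXiv:1601.01146 (2016).

\bibitem{Far} A. Fares, \emph{Zeros of random analytic functions and spectral properties of perturbed unitary matrices}, arXiv:2509.03252 (2025).

\bibitem{FI} P. J. Forrester and J. R. Ipsen, \emph{A generalisation of the relation between zeros of the complex Kac polynomial and eigenvalues of truncated unitary matrices}, Probab. Theory Related Fields \textbf{175} (2019), 833--847.

\bibitem{Fyo} Y. V. Fyodorov, \emph{Spectra of random matrices close to unitary and scattering theory for discrete-time systems}, in: Disordered and Complex Systems, AIP Conf. Proc. \textbf{553} (2001), 191--196.

\bibitem{FKP} Y. V. Fyodorov, B. A. Khoruzhenko and T. Prellberg, \emph{Zeros of conditional Gaussian analytic functions, random sub-unitary matrices and $q$-series}, arXiv:2412.06086 (2024).

\bibitem{Kri} M. Krishnapur, \emph{From random matrices to random analytic functions}, Ann. Probab. \textbf{37} (2009), 314--346.

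\bibitem{LLN} Y. Li, M. Liu and J. Najnudel, \emph{Bulk limits of the truncated circular beta ensembles}, arXiv:2610.27753 (2026).

\bibitem{Mec} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge Tracts in Mathematics \textbf{218}, Cambridge University Press, 2019.

\bibitem{Nag} J. Nagel, \emph{A functional CLT for partial traces of random matrices}, arXiv:1803.02151 (2018).

\bibitem{PV} Y. Peres and B. Vir\'ag, \emph{Zeros of the i.i.d.\ Gaussian power series: a conformally invariant determinantal process}, Acta Math. \textbf{194} (2005), 1--35.

\bibitem{Shi} T. Shirai, \emph{Limit theorems for random analytic functions and their zeros}, RIMS K\^oky\^uroku Bessatsu \textbf{B34} (2012), 335--359.

\end{thebibliography}
\end{document}
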